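# Conditional lower bounds for preemptive scheduling on uniform machines with release dates and controllable processing times

Claude

*Autonomous unpublished manuscript*

**Abstract** Preemptive scheduling of $n$ jobs with release dates and a common deadline takes nearly linear time on $m$ identical machines, even with controllable processing times. On uniform machines the classical bounds contain a term $nm$. We show that, under the 3-uniform hyperclique hypothesis, a polynomial dependence on $m$ is unavoidable: feasibility cannot be tested in $n^{1+o(1)}m^{\alpha}$ time for any $\alpha<1/3$. The same holds for every $\alpha<1/2$ unless four-term arithmetic progressions in a subset of $\{0,\dots,\nu-1\}$ can be detected in $O(\nu^{2-\delta})$ time for some $\delta>0$. Under the latter assumption, $1/2$ is the optimal exponent for testing feasibility. Both lower bounds hold for polynomially bounded integer data and extend to minimizing makespan, maximum lateness and total compression cost. We also prove, unconditionally, that multiplying two $N\times N$ zero-one matrices reduces to one compression cost problem with $O(N^2)$ jobs and machines.

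**Keywords** Uniform parallel machines · Controllable processing times · Submodular optimization · Fine-grained complexity

**Mathematics Subject Classification** 90B35 · 90C27 · 68Q17

## 1 Introduction

Shioura, Shakhlevich and Strusevich [15] designed a decomposition method for linear programs with submodular and box constraints, and applied it to three preemptive scheduling models with a common deadline. Two of their algorithms run in nearly linear time: one for uniform machines with equal release dates, the other for identical machines with arbitrary release dates. When both the speeds and the release dates differ, their bound is $O(nm\log n)$. The same gap is present for fixed processing times, where the $O(nm+n\log n)$ bound of Sahni and Cho [13] dates from 1980.

This paper gives evidence that the gap cannot be closed. We show that the rank function of the third model can encode matrix multiplication, the search for a clique in a hypergraph, and the search for a four-term arithmetic progression. To our knowledge, these are the first polynomially superlinear conditional lower bounds for this model that do not rely on the size of an explicit schedule. The last two reductions need only a yes/no answer on feasibility. They remain valid when $m$ is an arbitrarily small power of $n$, and they place no restriction on the techniques that an algorithm may use.

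The argument has two parts. First, we perturb an arithmetic sequence of speeds so that feasibility depends on whether a certain matrix of point counts has an entry in a prescribed set. Second, we show that such matrices, although monotone and supermodular, can carry arbitrary tables in their low-order digits.

Section 2 describes the problems, earlier work and the hypotheses. Section 3 links the rank function to counting points in quadrants. Section 4 constructs the required matrices, and Sect. 5 derives the lower bounds. Section 6 contains concluding remarks. The Appendix gives a feasibility test which shows that the exponent $1/2$ cannot be raised for that problem.

## 2 Preemptive scheduling on uniform machines: a review

There are $n$ jobs and $m\le n$ machines with speeds $s_1\ge\dots\ge s_m>0$. Job $u$ must receive $p(u)$ units of processing between its release date $r(u)\ge 0$ and a common deadline $d\ge r(u)$. Preemption and migration are allowed. At any moment a job occupies at most one machine, and a machine serves at most one job. We study two problems.

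- **Problem (F).** Given the amounts $p(u)$, decide whether a feasible schedule exists.
- **Problem (C).** Choose amounts $p(u)\in[\underline p(u),\overline p(u)]$ that admit a feasible schedule and minimize the compression cost $\sum_u w(u)(\overline p(u)-p(u))$, where $w(u)\ge0$.

In [15], Problem (C) is denoted by $Q|r(j),p(j)=\overline p(j)-x(j),C(j)\le d,pmtn|W$.

A lower bound for Problem (F) applies to Problem (C) with unit weights: take $\underline p=0$ and $\overline p=p$, and ask whether the optimal cost is zero. It also applies to $Q|r(j),pmtn|C_{\max}$ and, by reversing time, to $Q|pmtn|L_{\max}$.

For identical machines, Sahni [12] solves Problem (F) in $O(n\log n)$ time. For uniform machines the classical bound is $O(nm+n\log n)$ [10,13]. An explicit schedule may need order $nm$ preemptions [13], but this does not limit the speed of algorithms for Problems (F) and (C), whose outputs are one bit and $n$ numbers. For Problem (C), the bounds of [15] improve on those of [14].

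We write $[k]=\{0,\dots,k-1\}$. Lower bounds refer to the word RAM with words of logarithmic length, and algorithms may be randomized with bounded error. We use two hypotheses, separately.

**Hypothesis H** For no $\delta>0$ can one decide in $O(\nu^{4-\delta})$ time whether a 3-uniform hypergraph on $\nu$ vertices has four vertices all of whose triples are edges.

**Hypothesis AP** For no $\delta>0$ can one decide in $O(\nu^{2-\delta})$ time whether a subset of $[\nu]$ contains a nonconstant four-term arithmetic progression.

Hypothesis H is a standard assumption. Its failure would give an exponential improvement over exhaustive search for Max-3-SAT [11].

Hypothesis AP is less established. Three-term progressions can be found by the fast Fourier transform. For four terms, a problem studied in string algorithms under the name of cadences [1,7], the algorithms known to us save only logarithmic factors over $\nu^2$.

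**Table 1** Running times and lower bounds

| | Problem (F) | Problem (C) |
|---|---|---|
| Identical machines | $O(n\log n)$ [12] | $O(n\log m\log n)$ [15] |
| Uniform machines | $O(nm+n\log n)$ [13] | $O(nm\log n)$ [15] |
| Uniform, excluded under H (Sect. 5.2) | $n^{1+o(1)}m^{1/3-\varepsilon}$ | $n^{1+o(1)}m^{1/3-\varepsilon}$ |
| Uniform, excluded under AP (Sect. 5.3) | $n^{1+o(1)}m^{1/2-\varepsilon}$ | $n^{1+o(1)}m^{1/2-\varepsilon}$ |
| Uniform, attained (Appendix) | $O(n\log n+n\sqrt m\log^2m)$ | – |

The closest lower bounds come from computational geometry. Barbay, Pérez-Lantero and Rojas-Ledesma [2] reduce matrix multiplication to computing the depth distribution of a family of rectangles. Künnemann [9] encodes hypercliques by boxes specified through prefixes of coordinates. A rectangle can change the depth in one place and leave it unchanged elsewhere. With a common deadline, only quadrants of one orientation are available, and Sect. 4 is devoted to overcoming this restriction. We also use Behrend's progression-free sets [3], and the related idea of testing equality through squared norms, which Chandra, Furst and Lipton [5] brought to multiparty protocols.

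## 3 Submodular reformulation and quadrant counting

### 3.1 Preliminaries

Put $s_k=0$ for $k>m$ and $S_k=s_1+\dots+s_k$, with $S_0=0$. The processing capacity available to a set $X$ of jobs is

$$
\varphi(X)=\int_0^d S_{|\{u\in X:\ r(u)\le t\}|}\,dt. \tag{1}
$$

A feasible schedule exists if and only if $p(X)\le\varphi(X)$ for every $X$, where $p(X)=\sum_{u\in X}p(u)$; see [6] and [15, Sect. 3.2].

Let $c$ be an integer matrix with rows and columns numbered from zero. Its *increment* at $(i,j)$ is

$$
c(i,j)-c(i-1,j)-c(i,j-1)+c(i-1,j-1),
$$

where entries with a negative index are zero. We call $c$ a *counting matrix* if all increments are nonnegative. In that case, place at each position as many points as its increment. Then $c(i,j)$ is the number of points in rows at most $i$ and columns at most $j$. A counting matrix is always given by its list of points.

**Problem (QC).** Given a counting matrix $c$, a set $A$ of rows, a set $B$ of columns and a set $Z$ of integers, decide whether $c(i,j)\in Z$ for some $i\in A$ and $j\in B$.

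An instance has *order* $m$ if there are at most $m$ rows, at most $m$ columns and fewer than $m$ points, and $Z\subseteq\{1,\dots,m-1\}$. For $j\in B$, define

$$
\zeta(j)=|\{i\in A: c(i,j)\in Z\}|.
$$

### 3.2 From quadrants to schedules

**Lemma 1** *An instance of Problem (QC) of order $m$ can be transformed in $O(m\log m)$ time into an instance of Problem (F) with $m$ machines, between $m$ and $2m$ jobs, deadline $d\le m$ and integer data at most $2m^3$, such that:*

*(a) the speeds depend only on $m$ and $Z$;*

*(b) the total processing amount is $dS_m$;*

*(c) a feasible schedule exists if and only if the answer to Problem (QC) is no.*

*Proof* Let $z$ be the indicator function of $Z$, so that $z(0)=z(m)=0$. Define the speeds through

$$
S_k=k(2m+1-k)-z(k),\qquad 0\le k\le m. \tag{2}
$$

Then $s_m=2+z(m-1)>0$, and for $1\le k<m$,

$$
s_k-s_{k+1}=2+z(k-1)-2z(k)+z(k+1)\ge0 .
$$

Thus the speeds are correctly ordered, and (a) holds.

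Discard every point whose row exceeds all members of $A$ or whose column exceeds all members of $B$. This changes no entry in $A\times B$. Each remaining point $u$ becomes a job. Let $r(u)$ be the number of members of $A$ smaller than the row of $u$, and let $d=|A|$. Associate the unit slots of $[0,d]$, in order, with the members of $A$. The jobs available in the slot of $i\in A$ are exactly the points in rows at most $i$.

The *class* of a job is the smallest member of $B$ that is at least its column. For $j\in B$, let $X_j$ consist of the jobs of class at most $j$, and let $j^-$ be the predecessor of $j$ in $B$. If there is no predecessor, put $c(i,j^-)=0$. For a job $u$ of class $j$, define

$$
p(u)=\sum_{i\in A,\ i\ge \operatorname{row}(u)}\bigl(2m+1-c(i,j^-)-c(i,j)\bigr). \tag{3}
$$

In the slot of $i$, class $j$ has $k'-k$ available jobs, where $k=c(i,j^-)$ and $k'=c(i,j)$. We have

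$$
(k'-k)(2m+1-k-k')=k'(2m+1-k')-k(2m+1-k). \tag{4}
$$

Summing over classes and slots, and using (1) and (2), gives

$$
p(X_j)=\sum_{i\in A}c(i,j)\bigl(2m+1-c(i,j)\bigr)=\varphi(X_j)+\zeta(j). \tag{5}
$$

Each term of the sum in (5) is at most $m(m+1)=S_m$. Hence the jobs defined so far require at most $dS_m$ in total. Add $m$ *filler* jobs, released at time zero, with equal processing amounts chosen so that (b) holds.

If the answer to Problem (QC) is yes, then $\zeta(j)>0$ for some $j$. By (5), no feasible schedule exists.

Suppose that the answer is no. In the slot of $i$, give the $k'-k$ available jobs of class $j$ the machines $k+1,\dots,k'$. Rotate them cyclically so that each job spends equal time on each of these machines. Since $z(k)=z(k')=0$, equations (2) and (4) show that each job receives $2m+1-k-k'$, which is its term in (3). Rotate the $m$ fillers over the remaining machines, adding idle positions as necessary. All machines are busy throughout and all fillers receive equal amounts, so by (b) the fillers are completed as well. This proves (c).

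To evaluate (3), use

$$
\sum_{i\in A,\ i\ge\operatorname{row}(u)}c(i,j)=\sum_{v\in X_j}\bigl(d-\max\{r(u),r(v)\}\bigr).
$$

Insert the jobs class by class into a balanced search tree keyed by release date, storing counts and sums of release dates. Query it for each job just before and just after the insertion of its class. This takes $O(m\log m)$ time.

Finally, multiply all speeds and processing amounts by $m$. The filler amounts become integers, and no number exceeds $2m^3$. □

**Lemma 2** *For an instance of Problem (QC) of order $m$, all values $\zeta(j)$ can be found by solving one instance of Problem (C) with $m$ jobs, $m$ machines and polynomially bounded integer data, with $O(m\log m)$ additional time.*

*Proof* Use the unscaled speeds, release dates and deadline of Lemma 1, without fillers. Give job $u$ the bounds $0$ and $ds_1$ and the weight $|\{j\in B:u\in X_j\}|$. Add jobs of length zero to reach $m$ jobs.

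Minimizing compression cost now means maximizing $\sum_{j\in B}p'(X_j)$ over feasible vectors $p'$. Each term is at most $\varphi(X_j)$. All these bounds are attained together by always giving the fastest machines to the available jobs of smallest class. Thus every optimal $p'$ satisfies $p'(X_j)=\varphi(X_j)$ for all $j$. By (5), $\zeta(j)=p(X_j)-p'(X_j)$, with $p$ given by (3). □

Call $\alpha\ge0$ *achievable* if, for some fixed $\gamma\in(0,1]$, Problem (F) can be solved in $n^{1+o(1)}m^\alpha$ time on all instances with $m\le n^\gamma$ and integer data at most $2n^3$.

**Theorem 1** *Let $\alpha$ be achievable with parameter $\gamma$. Given $G\ge m^{1/\gamma}$ instances of Problem (QC) of order $m$ with a common set $Z$, one can decide whether at least one has answer yes in $Gm^{1+\alpha}(Gm)^{o(1)}$ time.*

*Proof* Lemma 1 gives $G$ scheduling instances on the same machines. Shift them into consecutive time blocks, and make the end of the last block the common deadline.

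If every instance is feasible, so is the combined instance. Conversely, consider a feasible combined schedule. By property (b), the jobs of the last instance use the whole capacity of the last block. All other jobs therefore finish before that block. Repeating this argument backwards shows that every instance is scheduled within its own block.

The combined instance has $Gm\le n\le2Gm$ jobs. In particular, $m\le n^\gamma$ and the deadline is at most $n$, so the assumed algorithm applies. □

If the algorithm is randomized, logarithmically many repetitions make all its calls below correct with high probability.

## 4 Construction of counting matrices

### 4.1 The underlying idea

An arbitrary table has increments of both signs. Adding a large multiple of the product of the row and column indices removes the negative increments, but it also obscures the information that we want to read from an entry.

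We therefore add a function of the *sum* of the indices. Its curvature absorbs the negative increments, and its value identifies the sum. The table remains visible as a remainder. Since each unit of curvature costs a job, we add curvature only at positions where the table may need it.

### 4.2 Indices with two components

Let $R,M,\pi$ be positive integers with $\pi\le R$. Rows are pairs $(I,g)\in[R]\times[M]$ and columns are pairs $(J,h)\in[R]\times[M]$, both in lexicographic order. Define

$$
\psi(H)=\sum_{l=0}^{H}\lfloor l/\pi\rfloor,\qquad
\Gamma(H,b,\sigma)=2\bigl(\psi(H)+2M(H+b)+\sigma\bigr).
$$

Consider triples with $H\ge 0$, $H\equiv-1\pmod\pi$, $b\in[\pi]$ and $\sigma\in[2M]$. On these triples $\Gamma$ is strictly increasing in lexicographic order, and hence injective.

**Lemma 3** *Let $\lambda:[R]\to[\pi]$ be nondecreasing. Let $V:[R]^2\to\{0,1\}$ vanish unless $I+J\equiv-1\pmod\pi$. Then*

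$$
c\bigl((I,g),(J,h)\bigr)=\Gamma\bigl(I+J,\lambda(I),g+h\bigr)+V(I,J)
$$

*is a counting matrix with $O(R^2/\pi+RM)$ points. Given constant-time access to $\lambda$ and $V$, the points can be listed within the same bound.*

*Proof* The entry at the origin is nonnegative. Along the first column, a step within one value of $I$ increases $c$ by $2$. A step from $(I-1,M-1)$ to $(I,0)$ increases it by at least $2(2M-(M-1))-1>0$. The first row is treated in the same way.

Outside the first row and column, terms depending only on the row or only on the column contribute nothing to the increment. What remains is $2\psi(I+J)+V(I,J)$. Its increment can be nonzero only if $g=h=0$.

At such a position, $2\psi$ contributes $2$ if $\pi$ divides $I+J$, and $0$ otherwise. The contribution of $V$ is at least $-2$. It can be negative only if $V(I-1,J)=1$ or $V(I,J-1)=1$, and in both cases $\pi$ divides $I+J$. Thus all increments are nonnegative.

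The number of points is the last entry, which is $O(R^2/\pi+RM)$. To list them, tabulate $\psi$ and inspect the first row, the first column, and the positions with $g=h=0$ and $I+J\equiv-1,0,1\pmod\pi$. □

### 4.3 Indices with many components

Fix an integer $D$. Rows and columns are now vectors in $[q]^D$, in lexicographic order. A function $F(i,j)$ is a *prefix function* if it is a sum of terms, each of which depends only on

$$
(i_1,\dots,i_a)\quad\text{and}\quad(j_1,\dots,j_{D+1-a})
$$

for some $a\in\{1,\dots,D\}$. For $\sigma\in[2q]^D$, put

$$
P_a(\sigma)=\sum_{l=1}^a\sigma_l(2q)^{a-l},\qquad
\Psi(\sigma)=P_D(\sigma)+\sum_{a=1}^DP_a(\sigma)P_{D+1-a}(\sigma).
$$

Each $P_a$ is linear, nonnegative and nondecreasing in lexicographic order, and $P_D$ is strictly increasing. Hence $\Psi$ is strictly increasing. Its values are $O(q^{D+1})$.

**Lemma 4** *Let $F$ be a prefix function with values in $[\Lambda]$. Then*

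$$
c(i,j)=\Lambda\Psi(i+j)+F(i,j),
$$

*where $i+j$ is the componentwise sum, is a counting matrix with $O(\Lambda q^{D+1})$ points. Given constant-time access to $F$, the points can be listed within the same bound.*

*Proof* The entry at the origin is nonnegative. Each step along the first row or column increases $\Lambda\Psi$ by at least $\Lambda$ and decreases $F$ by less than $\Lambda$.

Consider any other position $(i,j)$. Let $i^-$ and $j^-$ be the preceding row and column. Let $k$ be the first component in which $i$ and $i^-$ differ, and define $l$ likewise for $j$. The difference $P_a(i)-P_a(i^-)$ is zero for $a<k$ and at least one for $a\ge k$. By linearity of the $P_a$, the increment of $\Psi(i+j)$ equals

$$
2\sum_{a=1}^D\bigl(P_a(i)-P_a(i^-)\bigr)\bigl(P_{D+1-a}(j)-P_{D+1-a}(j^-)\bigr). \tag{6}
$$

If $k+l\le D+1$, the term with $a=k$ shows that (6) is at least $2$. The increment of $F$ exceeds $-2\Lambda$, so that of $c$ is positive.

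If $k+l>D+1$, then every $a$ satisfies $a<k$ or $D+1-a<l$. Thus (6) vanishes. So does the increment of every term of $F$, since one of its two prefixes is unchanged.

It follows that $c$ is a counting matrix, and its last entry is $O(\Lambda q^{D+1})$. A row with a given value of $k$ has zeros after component $k$, so there are at most $q^k$ such rows. The same holds for columns. Hence only $O(q^{D+1})$ positions need to be inspected. □

## 5 Application to lower bounds for scheduling

### 5.1 Matrix multiplication

**Theorem 2** *Let $\alpha\ge0$. If Problem (C) with polynomially bounded integer data can be solved in $n^{1+o(1)}m^\alpha$ time for all $m\le n$, then two $N\times N$ zero-one matrices can be multiplied over the integers in $N^{2+2\alpha+o(1)}$ time. The same assumption for Problem (F) gives this bound for detecting a triangle in an $N$-vertex graph.*

*Proof* Let the matrices be $U$ and $V$. Apply Lemma 3 to $V$ with $R=M=N$, $\pi=1$ and $\lambda=0$. Set

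$$
A=\{(I,g):U(g,I)=1\},\qquad Z=\{\Gamma(H,0,N-1)+1:H\in[2N-1]\}.
$$

The instance has order $O(N^2)$. Since $\Gamma$ is even and injective, an entry belongs to $Z$ exactly when $V(I,J)=1$ and $g+h=N-1$. Therefore

$$
\zeta\bigl((J,N-1-g)\bigr)=\sum_IU(g,I)V(I,J).
$$

Take all columns as $B$ and apply Lemma 2 to obtain the product.

For triangles, let $U=V$ be the adjacency matrix, take $B=\{(J,N-1-g):U(g,J)=1\}$, and apply Lemma 1. □

In particular, extending the nearly linear bounds of [15] to their third model would give matrix multiplication in $N^{2+o(1)}$ time. The reductions use no algebraic algorithms. Consequently, the conjecture that Boolean matrix multiplication has no truly subcubic combinatorial algorithm, which is equivalent to the same statement for triangle detection [16], excludes every $\alpha<1/2$ for combinatorial scheduling algorithms. The next two results need no such informal restriction.

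### 5.2 Cliques in hypergraphs

**Theorem 3** *Under Hypothesis H, no $\alpha<1/3$ is achievable.*

*Proof* First consider four blocks of $N$ vertices, each identified with $[N]$. We seek a clique $(a,b,b',y)$ with one vertex in each block.

Behrend's construction [3] gives, in $N^{1+o(1)}$ time, a number $M=N^{1+o(1)}$ and a map $\beta:[N]\to[M]$ such that

$$
\beta(y)+\beta(y')=2\beta(y'')\quad\Longrightarrow\quad y=y'=y''. \tag{7}
$$

Apply Lemma 3 with $R=N^2$ and $\pi=N$. Write

$$
I=bN+a,\qquad J=b'N+(N-1-a'),\qquad \lambda(I)=b,
$$

where $a,a',b,b'\in[N]$. Put $V(I,J)=1$ if $a=a'$ and $\{a,b,b'\}$ is an edge, and $V(I,J)=0$ otherwise. When $V(I,J)=1$, we have $I+J=(b+b')N+N-1$, as the lemma requires. Define

$$
\begin{aligned}
A&=\{(I,\beta(y)):\{a,b,y\}\text{ is an edge}\},\\
B&=\{(J,\beta(y')):\{a',b',y'\}\text{ is an edge}\},\\
Z&=\{\Gamma((b+b')N+N-1,\ b,\ 2\beta(y''))+1:\{b,b',y''\}\text{ is an edge}\}.
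\end{aligned}
$$

Suppose that an entry in $A\times B$ belongs to $Z$. It is odd, so $a=a'$ and $\{a,b,b'\}$ is an edge. By injectivity of $\Gamma$, the corresponding member of $Z$ has the same $b$ and $b'$, and $\beta(y)+\beta(y')=2\beta(y'')$. By (7), all four triples of $(a,b,b',y)$ are edges. Conversely, every clique gives such an entry.

This instance has order $m=N^{3+o(1)}$, which can be chosen to depend only on $N$. The set $Z$ does not depend on the block containing $a$.

Now let $\alpha<1/3$ be achievable with parameter $\gamma$. Given a hypergraph on $\nu$ vertices, put $N=\lceil\nu^{\gamma/5}\rceil$. Divide the vertices into $G=\lceil\nu/N\rceil$ blocks, adding isolated vertices if necessary. For large $\nu$ we have $G\ge m^{1/\gamma}$.

The $G^4$ ordered quadruples of blocks fall into $G^3$ groups of size $G$ with a common set $Z$. By Theorem 1, all groups can be tested in time

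$$
G^4m^{1+\alpha}\nu^{o(1)}=\nu^{4+o(1)}N^{3\alpha-1}.
$$

This contradicts Hypothesis H. □

### 5.3 Arithmetic progressions

There are $O(L^2)$ progressions in $[L]$. We first describe each by three numbers of magnitude $O(L^{2/3})$, in such a way that every term depends on only two linear combinations of them.

Let $\xi$ be the least odd integer with $\xi\ge\max\{3,L^{1/3}\}$, and let $K=12\xi^2$. For integers $I,J,g$, define

$$
\begin{aligned}
t_0&=12I-3\xi J, & t_1&=6I+4(\xi+1)g,\\
t_2&=3\xi J+8(\xi+1)g,\qquad & t_3&=-6(I+J)+6(\xi+1)(2g+J).
\end{aligned} \tag{8}
$$

**Lemma 5** *The numbers (8) always form an arithmetic progression. For every arithmetic progression $\tau_0,\dots,\tau_3$ in $[L]$, there are integers $I,J,g$ of absolute value at most $K$ such that $t_k=12\tau_k$ for all $k$.*

*Proof* Each consecutive difference in (8) equals $-6I+3\xi J+4(\xi+1)g$.

Since $\xi$ is odd, there is an integer $g'$ with

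$$
\frac{\tau_1}{\xi+1}-\xi<g'\le\frac{\tau_1}{\xi+1},\qquad 2g'\equiv\tau_2\pmod\xi .
$$

Put $I'=\tau_1-(\xi+1)g'$ and $J'=(\tau_2-2(\xi+1)g')/\xi$. These are integers. From $0\le\tau_1,\tau_2<\xi^3$ we obtain $|g'|\le\xi^2$, $0\le I'\le2\xi^2$ and $|J'|\le3\xi^2$.

The choice $(I,J,g)=(2I',4J',3g')$ gives $t_1=12\tau_1$ and $t_2=12\tau_2$. These two terms determine the others. □

**Lemma 6** *Fix an integer $e\ge1$. Given $T_0,\dots,T_3\subseteq[L]$, one can construct in $O(L^{4/3+2/e})$ time an instance of Problem (QC) of order $O(L^{4/3+2/e})$ whose answer is yes if and only if some arithmetic progression, possibly constant, has $\tau_k\in T_k$ for all $k$. The order and the set $Z$ depend only on $L$ and $T_3$.*

*Proof* Let $\rho=\lceil(2K+1)^{1/e}\rceil$, $q=2\rho$ and $D=2e$. A vector $\mathbf v\in\mathbb Z^e$ represents the integer

$$
\operatorname{val}(\mathbf v)=\sum_{l=1}^e v_l\rho^{l-1}-K.
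$$

Every integer of absolute value at most $K$ is represented by a vector in $[\rho]^e$.

Substitute the values of vectors $\mathbf I,\mathbf J,\mathbf g$ into (8). Since $\operatorname{val}$ is affine, the four terms become functions

$$
t_0(\mathbf I,\mathbf J),\qquad t_1(\mathbf I,\mathbf g),\qquad t_2(\mathbf J,\mathbf g),\qquad t_3(\mathbf I+\mathbf J,\,2\mathbf g+\mathbf J).
$$

For $\mathbf v,\mathbf w\in\mathbb Z^e$, write

$$
\mathbf v\circ\mathbf w=(v_1,\dots,v_e,w_e,\dots,w_1),
$$

so that the second vector is reversed. Index the rows by $i=\mathbf I\circ\mathbf g$ and the columns by $j=\mathbf J\circ\mathbf h$, with all four vectors in $[q]^e$. Let $E(i,j)$ be the number of failed conditions among

$$
t_0(\mathbf I,\mathbf J)\in12T_0,\qquad t_1(\mathbf I,\mathbf g)\in12T_1,\qquad t_2(\mathbf J,\mathbf h-\mathbf J)\in12T_2,
$$

where $12T_k=\{12\tau:\tau\in T_k\}$. Using Euclidean norms, define

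$$
F(i,j)=E(i,j)+\|\mathbf h-\mathbf g-\mathbf J\|^2+\|\mathbf g+\mathbf h\|^2. \tag{9}
$$

Its values lie in $[\Lambda]$ for $\Lambda=8eq^2+4$.

We claim that $F$ is a prefix function. The products $g_lh_l$ cancel in (9), leaving

$$
F=E+2\|\mathbf g\|^2+\Bigl(2\|\mathbf h\|^2+\|\mathbf J\|^2-2\sum_lh_lJ_l\Bigr)+2\sum_lg_lJ_l .
$$

Terms depending only on the row are allowed with $a=D$, and terms depending only on the column with $a=1$. The condition on $t_0$ is allowed with $a=e$. Finally, $g_l$ is component $D+1-l$ of the row and $J_l$ is component $l$ of the column, so $g_lJ_l$ is allowed with $a=D+1-l$. This proves the claim.

Take the matrix of Lemma 4. Let $A$ and $B$ consist of all rows and all columns, and put

$$
Z=\bigl\{\Lambda\Psi(\mathbf v\circ\mathbf w)+\|\mathbf w\|^2:\ \mathbf v,\mathbf w\in[2q]^e,\ t_3(\mathbf v,\mathbf w)\in12T_3\bigr\}.
$$

Here $\|\mathbf w\|^2<\Lambda$. Compare quotients and remainders modulo $\Lambda$, and recall that $\Psi$ is injective. We find that $c(i,j)\in Z$ exactly when

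$$
t_3(\mathbf I+\mathbf J,\mathbf g+\mathbf h)\in12T_3
\quad\text{and}\quad
F(i,j)=\|\mathbf g+\mathbf h\|^2 .
$$

By (9), the second condition means that $E(i,j)=0$ and $\mathbf h=\mathbf g+\mathbf J$. Thus an entry in $Z$ yields a progression (8) with $t_k\in12T_k$ for all $k$.

Conversely, given a progression with $\tau_k\in T_k$, Lemma 5 supplies $\mathbf I,\mathbf J,\mathbf g\in[\rho]^e$. The vector $\mathbf h=\mathbf g+\mathbf J$ lies in $[q]^e$, and the corresponding entry belongs to $Z$.

To ensure $0\notin Z$, add one point at the origin and increase every member of $Z$ by one. The order and the construction time are $O(\Lambda q^{D+1})=O(q^{2e+3})$. Since $q=O(L^{2/(3e)})$, this is $O(L^{4/3+2/e})$. □

**Theorem 4** *Under Hypothesis AP, no $\alpha<1/2$ is achievable.*

*Proof* Let $\alpha<1/2$ be achievable with parameter $\gamma$. Fix $e$ so large that

$$
\theta=(4/3+2/e)(1+\alpha)<2 .
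$$

We first pass from one set $T\subseteq[\nu]$ to four sets. The least common multiple of $1,\dots,k$ grows exponentially in $k$. Hence every nonzero difference of absolute value below $\nu$ is nonzero modulo some $\mu=O(\log\nu)$. For each such $\mu$ and residues $a$ and $b\not\equiv0$, let

$$
T_k=\{\tau\in T:\tau\equiv a+kb \pmod\mu\},\qquad k=0,\dots,3.
$$

Then $T$ contains a nonconstant progression if and only if one of these $O(\log^3\nu)$ quadruples admits a progression with $\tau_k\in T_k$.

Fix a quadruple, and put $L=\lceil\nu^{\gamma/5}\rceil$ and $G=\lceil\nu/L\rceil$. For $x,y\in[G]$, define

$$
T_k^{x,y}=\bigl\{\tau+2L-L\bigl(x+(3-k)(y-x)\bigr):\tau\in T_k\bigr\}\cap[5L].
$$

The four translations themselves form an arithmetic progression. Therefore a progression in the translated sets gives one in the original sets. Conversely, an original progression survives for $x=\lfloor\tau_3/L\rfloor$ and $y=\lfloor\tau_2/L\rfloor$: its last two terms are moved into $[2L,3L)$, so all four lie in $[5L]$.

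Apply Lemma 6, with $5L$ in place of $L$, to each pair $(x,y)$. The order is $m=O(L^{4/3+2/e})$, so $G\ge m^{1/\gamma}$ for large $\nu$. The set $T_3^{x,y}$ does not depend on $y$. Thus the instances form $G$ groups of size $G$ with a common set $Z$. By Theorem 1, the total time over all quadruples is

$$
G^2m^{1+\alpha}\nu^{o(1)}\le\nu^{2+o(1)}L^{\theta-2}.
$$

This contradicts Hypothesis AP. □

The exponent in Theorem 4 cannot be increased. The following statement is proved in the Appendix.

**Theorem 5** *For $m\ge2$, Problem (F) can be solved with $O(n\log n+n\sqrt m\log^2m)$ arithmetic operations and comparisons. Hence, under Hypothesis AP, the least achievable exponent is $1/2$.*

## 6 Conclusions

Under either of two hypotheses, the combination of different speeds and different release dates rules out nearly linear algorithms for preemptive scheduling, although each feature alone permits them. The obstacle is already present in testing membership in the submodular polyhedron. It therefore cannot be removed by a better decomposition scheme.

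The standard Hypothesis H gives the exponent $1/3$. For unrestricted algorithms, our proof of the exponent $1/2$ needs the less established Hypothesis AP, and the matching algorithm given here concerns feasibility only. It would be interesting to derive the exponent $1/2$ from Hypothesis H or from an assumption on satisfiability.

## Appendix: Proof of Theorem 5

Number the jobs so that $r(1)\le\dots\le r(n)$. Put $r(n+1)=d$ and $\Delta_t=r(t+1)-r(t)$. By (1),

$$
\varphi(X)=\sum_{t=1}^n\Delta_tS_{|X\cap\{1,\dots,t\}|}.
$$

For integers $k\ge0$, set $f_n(k)=0$. For $t=n,\dots,1$, define

$$
\hat f_t(k)=f_t(k)+\Delta_tS_k,\qquad
f_{t-1}(k)=\min\{\hat f_t(k),\ \hat f_t(k+1)-p(t)\}.
$$

The argument counts the earlier jobs placed in $X$, so $f_0(0)=\min_X(\varphi(X)-p(X))$. Also $f_{t-1}(0)\le f_t(0)$. The instance is therefore feasible exactly when the value at zero never becomes negative.

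By induction, all these functions are concave, and constant for $k\ge m$. Their successive differences $y_1,y_2,\dots$ are thus nonnegative and nonincreasing, and vanish after position $m$. In terms of differences, job $t$ is processed as follows.

**Step 1.** Add $\Delta_ts_k$ to $y_k$ for every $k$. If $p(t)=0$, go to the next job.

**Step 2.** If $y_1<p(t)$, report infeasibility. Otherwise find the largest $k$ with $y_k\ge p(t)$.

**Step 3.** Replace $y_k$ by $y_k+y_{k+1}-p(t)$, and delete $y_{k+1}$ from the list.

This is the rule of merging composite machines used in [8,13]. We execute it in batches of $b=\lceil\sqrt m\rceil$ jobs.

At the start of a batch, store the list explicitly and pad it with zeros to length $m+b$. Name each entry by its position at that time. During the batch, deletions cut the surviving entries into at most $b+1$ intervals. All entries of an interval have had the same leftward shift at every step.

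For each interval, store its current shift and coefficients $a_0,\dots,a_b$, where $a_l$ is the sum of the values $\Delta_t$ applied while its shift was $l$. For each entry $k$, store a base value $v_k$. The actual value of the entry is

$$
v_k+\sum_{l=0}^ba_ls_{k-l}, \tag{10}
$$

where speeds with nonpositive indices are zero.

Step 1 changes one coefficient per interval. Locating and evaluating an entry takes $O(b)$ operations, so Step 2 takes $O(b\log m)$ by binary search. Step 3 changes one base value, splits at most one interval, copies its coefficients and updates the later shifts. This takes $O(b)$ operations.

At the end of a batch, evaluate (10) for all entries. For an interval of length $\ell$, this is one multiplication of polynomials of degree $O(\ell+b)$. These degrees sum to $O(m+b^2)=O(m)$. Polynomials of degree $k$ can be multiplied with $O(k\log k\log\log k)$ arithmetic operations [4], so a batch costs $O(m\log^2m)$.

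There are $O(n/\sqrt m)$ batches, and adding the initial sorting gives the stated bound. For polynomially bounded integer data, all stored values have $O(\log n)$ bits, and the products can be computed modulo a sufficiently large integer of $O(\log n)$ bits. Thus $1/2$ is achievable, and Theorem 4 gives the second assertion. □
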